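# THE NUMBER OF CRITERIA IN EXISTENCE THEOREMS FOR PARETO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification* (2020). Primary 49J27, 49J15, 90C29; Secondary 03E17.

**1. Introduction.** Existence theorems for control problems with a vector valued integral cost go back to Olech [10]. Cesari and Suryanarayana [5], [6] proved such theorems for costs in a reflexive Banach space ordered by a cone with the angle property. As a special case they treated differential equations with finitely many criteria under property (Q), one criterion being superlinear in the velocity and the others bounded below. Avgerinos and Papageorgiou [1] later treated evolution systems with costs in a separable reflexive Banach lattice. Beyond Banach spaces there are the general theorems of Borwein [3], Isac [9] and Postolică [11]. These assume some closedness, compactness or completeness of the set of attainable costs, which in a control problem has to be proved.

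We determine how many criteria the hypotheses of [5] allow. Infinite families of criteria arise when there is one for each agent or each scenario. Let $\operatorname{cov}(\mathcal N)$ be the least number of Lebesgue null sets that cover $[0,1]$. We prove that *the Corollary of* [5] *holds for $\kappa$ criteria, with property* (Q) *taken in the product topology, if and only if* $\kappa<\operatorname{cov}(\mathcal N)$. Thus it is true for countably many criteria, false for a continuum, and independent of the axioms ZFC for $\aleph_1$.

The counterexamples have linear dynamics and real analytic integrands convex in the control. They use an unbounded control direction that is not penalized, as [5] permits. If the superlinear criterion is also coercive in the control, we show that any number of criteria is allowed. The positive half of the equivalence follows from an extension of the main theorem of [5] to weakly complete cones in locally convex spaces. For general orientor fields we find another exact threshold, which is consistently smaller. We know of no earlier determination of either threshold.

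**2. The main statement.** Let $Z$ be a real Hausdorff locally convex space and $\Lambda\subset Z$ a convex cone that is complete in the weak topology. Write $z\le z'$ if $z'-z\in\Lambda$, and put $\Lambda^+=\{b\in Z^*: b\ge0\text{ on }\Lambda\}$. For a cardinal $\kappa$, we say that $\Lambda$ has the *angle property* $(\epsilon_\kappa)$ if there is $\Delta\subset\Lambda^+$ with $|\Delta|\le\kappa$ such that every $b\in Z^*$ satisfies

$$|bz|\le c\sum_{a\in F}az\qquad(z\in\Lambda)\tag{1}$$

for some constant $c$ and some finite $F\subset\Delta$. Such a cone is closed and pointed.

The positive orthant of $\mathbb R^\kappa$ satisfies these assumptions. So does, with $\kappa=\aleph_0$, every closed nuclear cone in a reflexive Fréchet space. Nuclear [9] means that each continuous seminorm is bounded on $\Lambda$ by an element of $Z^*$. The limit of a weak Cauchy net in such a cone is a linear form bounded on bounded subsets of $Z^*$, and it belongs to $Z$ because the strong dual is bornological. The cones of [5] are the Banach space case, with $\kappa=1$.

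Let $(G,\alpha,\mu)$ be a complete finite measure space. Denote by $\operatorname{cov}(\mu)$ the least number of null sets whose union contains a measurable set of positive measure, or $\infty$ if there is no such family. Always $\operatorname{cov}(\mu)>\aleph_0$. For Lebesgue measure $\operatorname{cov}(\mu)=\operatorname{cov}(\mathcal N)$, since the rational translates of a set of positive measure cover almost all of $\mathbb R$.

Let $X$ be a topological space and $B$ a Banach space. Let $(Y,d)$ and $U$ be metric spaces, each either $\sigma$-compact or complete and separable. We are given sets $A(t)\subset Y$ and $U(t,y)\subset U$, and functions $f:S\to B$, $g:S\to Z$ on

$$S=\{(t,y,u): t\in G,\ y\in A(t),\ u\in U(t,y)\}.$$

We are also given operators $L,M$ on a set $X_0\subset X$, with $Lx\in L_1(G,B)$ and $Mx:G\to Y$ measurable. We assume the following.

(H1) The sets $A(t)$ are closed, and $f$ has separable range. The set $S$, and the compositions of $f$ and $g$ with continuous linear functionals, are measurable for $\alpha\otimes\mathrm{Borel}(Y\times U)$. Each $g(t,y,\cdot)$ is weakly continuous.

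(H2) If $x_k\in X_0$ and $x_k\to x$, then $x\in X_0$ and, along a subsequence, $Lx_k\to Lx$ weakly and $Mx_k\to Mx$ in measure.

For $y\in A(t)$ and $\rho>0$ put

$$Q(t,y)=\{(z,w): z\ge g(t,y,u),\ w=f(t,y,u)\text{ for some }u\in U(t,y)\},$$

$$Q(t,y;\rho)=\bigcup\{Q(t,y'): y'\in A(t),\ d(y,y')\le\rho\}.$$

*Property* (Q) holds at $t$ if $Q(t,y)=\bigcap_{\rho>0}\operatorname{cl}\operatorname{co}Q(t,y;\rho)$ for every $y\in A(t)$.

A pair $(x,u)$, with $x\in X_0$ and $u:G\to U$ measurable, is *admissible* if $(t,Mx(t),u(t))\in S$ and $Lx(t)=f(t,Mx(t),u(t))$ a.e., and $g(\cdot,Mx,u)$ is Pettis integrable. Its cost is $I[x,u]=\int_G g(t,Mx(t),u(t))\,d\mu$. As in [5], a class $\Omega$ of admissible pairs is *closed* if, whenever $(x_k,u_k)\in\Omega$, $x_k\to x$ and $(x,u)$ is admissible, $\Omega$ contains a pair $(x,\bar u)$ with $I[x,\bar u]\le I[x,u]$. The set of first components of pairs in $\Omega$ is written $\{x\}_\Omega$. A pair in $\Omega$ is *Pareto optimal* if its cost is minimal in $I(\Omega)$.

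THEOREM 1. *Let $\Lambda$ be weakly complete with property $(\epsilon_\kappa)$, where $\kappa<\operatorname{cov}(\mu)$. Assume* (H1), (H2), *and property* (Q) *at almost every $t$. Suppose $g(t,y,u)\ge\varphi(t)$ on $S$, with $\varphi$ Pettis integrable. Let $\Omega$ be a nonempty closed class with $\{x\}_\Omega$ relatively sequentially compact. Then for every $(x_0,u_0)\in\Omega$ there is a Pareto optimal pair $(x,u)\in\Omega$ with $I[x,u]\le I[x_0,u_0]$.*

*For every $\mu$ with $\operatorname{cov}(\mu)\ne\infty$, the assertion fails for the positive orthant of $\mathbb R^\kappa$ with $\kappa=\operatorname{cov}(\mu)$.*

The case $\kappa=1$ contains Theorem 1 of [5]. Indeed, after removal of a null set from $G$, condition (C) of [5] implies (H1) and makes $g$ separably valued. The angle property then makes Pettis and Bochner integrability of $g-\varphi$ equivalent.

**3. A special case.** For $0\le t\le1$ let $A(t)\subset\mathbb R^n$ and $U(t)\subset\mathbb R^m$ be closed, and suppose that $S=\{(t,x,u):x\in A(t),\,u\in U(t)\}$ is closed. Let $B_0\subset A(0)$ be compact and $B_1\subset A(1)$ closed. Let $\Gamma$ be a set of cardinality $\kappa\ge1$, and let $f:S\to\mathbb R^n$ and $g_\gamma:S\to\mathbb R$, $\gamma\in\Gamma$, be continuous. The class $\Omega$ consists of the pairs with $x$ absolutely continuous, $u$ measurable,

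$$(t,x(t),u(t))\in S,\quad x'(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(0)\in B_0,\quad x(1)\in B_1,$$

and every $g_\gamma(\cdot,x,u)$ integrable. The criteria are $I_\gamma[x,u]=\int_0^1g_\gamma(t,x,u)\,dt$. We give $Z=\mathbb R^\Gamma$ the product topology and order, and form the sets $Q(t,x)$ with $g=(g_\gamma)$. The hypotheses are:

(a) Property (Q) holds at almost every $t$.

(b) For each $\gamma$ there is $\varphi_\gamma\in L_1[0,1]$ with $g_\gamma\ge\varphi_\gamma(t)$ on $S$.

(c) For some $\gamma_0$ we have $g_{\gamma_0}\ge\Phi(|f|)$ on $S$, where $\Phi$ is continuous and $\Phi(\zeta)/\zeta\to\infty$ as $\zeta\to\infty$.

For finite $\Gamma$ these are the hypotheses of the Corollary of [5].

THEOREM 2. (i) *If $\kappa<\operatorname{cov}(\mathcal N)$ and* (a)–(c) *hold, then for every $(x_0,u_0)\in\Omega$ there is a Pareto optimal pair whose cost is at most $I[x_0,u_0]$.*

(ii) *If $\kappa\ge\operatorname{cov}(\mathcal N)$, there is a problem satisfying* (a)–(c), *with $\Omega\ne\emptyset$, in which every pair can be strictly improved in all criteria at once. In it $A(t)=\mathbb R^2$, $U(t)$ is a fixed closed convex subset of $\mathbb R^3$, and $f=(u_1,u_2)$. The $g_\gamma$ are positive, real analytic, convex in $u$ and independent of $x$.*

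One may also prescribe the *orientor field* $Q(t,x)\subset\mathbb R^\Gamma\times\mathbb R^n$ directly, with no control parameter. We then require $Q(t,x)+(\Lambda\times\{0\})=Q(t,x)$, and read (b) and (c) as $z_\gamma\ge\varphi_\gamma(t)$ and $z_{\gamma_0}\ge\Phi(|w|)$ for $(z,w)\in Q(t,x)$. An admissible pair is now $(x,\eta)$, where $x$ satisfies the same state and boundary conditions, each $\eta_\gamma$ is integrable, and $(\eta(t),x'(t))\in Q(t,x(t))$ a.e. Its cost is $\int_0^1\eta\,dt$. Let $\operatorname{add}(\mathcal N)$ be the least number of null sets whose union is not null.

THEOREM 3. *If $\kappa<\operatorname{add}(\mathcal N)$, every orientor problem that satisfies* (a)–(c) *and has an admissible pair has a Pareto optimum. For $\kappa\ge\operatorname{add}(\mathcal N)$ this is false, even for fields independent of $x$ and lower semicontinuous in $t$.*

We have $\aleph_1\le\operatorname{add}(\mathcal N)\le\operatorname{cov}(\mathcal N)\le2^{\aleph_0}$. Both invariants equal $\aleph_1$ under the continuum hypothesis, and both exceed $\aleph_1$ under Martin's axiom with $2^{\aleph_0}>\aleph_1$. In the random real model $\operatorname{add}(\mathcal N)=\aleph_1<\operatorname{cov}(\mathcal N)$. See [2] for these facts, which give the following.

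COROLLARY. *Under* (a)–(c), *the existence statements for control systems and for orientor fields are true for $\kappa\le\aleph_0$ and false for $\kappa\ge2^{\aleph_0}$. If ZFC is consistent, then for $\kappa=\aleph_1$ each is independent of ZFC, and it is consistent that the first is true and the second false.*

So Theorem 2(i) cannot be obtained from an existence theorem for all orientor fields satisfying (a)–(c). Our last statement gives two conditions under which the size of $\Gamma$ does not matter.

THEOREM 4. *The conclusion of Theorem* 2(i) *holds for arbitrary $\Gamma$ under* (a)–(c) *and either of the following conditions.*

(d) *$g_{\gamma_0}\ge\Psi(|u|)$ on $S$, where $\Psi(\zeta)\to\infty$ as $\zeta\to\infty$.*

(e) *There is $\Gamma_0\subset\Gamma$ with $|\Gamma_0|<\operatorname{cov}(\mathcal N)$ such that, for each $\gamma$, we have $|g_\gamma|\le c\,(1+\sum_{\beta\in F}|g_\beta|)$ on $S$ for some $c$ and some finite $F\subset\Gamma_0$.*

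**4. Lower closure.** We return to the setting of §2, with $\kappa$ arbitrary. Replacing $g$ by $g-\varphi$, we assume $Q(t,y)\subset\Lambda\times B$.

Consider a family $(y_i,\eta_i,\xi_i)$, $i\in C$, with $y_i$ measurable, $\eta_i$ Pettis integrable, the $\xi_i$ in a weakly compact subset of $L_1(G,B)$, and

$$y_i(t)\in A(t),\qquad(\eta_i(t),\xi_i(t))\in Q(t,y_i(t))\quad\text{a.e.}\tag{2}$$

Suppose that, along an ultrafilter $\mathcal U$ on $C$, $y_i\to y$ in measure, $\xi_i\to\xi$ weakly, and

$$c_b=\lim_{\mathcal U}\int_G b\eta_i\,d\mu<\infty\qquad(b\in\Lambda^+).$$

Some sequence of the $y_i$ converges to $y$ a.e., so $y(t)\in A(t)$ a.e.

The first lemma combines two familiar devices of existence theory, Mazur's theorem and the removal of a purely finitely additive part. It does not use the controls, so it applies to orientor fields as well.

LEMMA 1. *There are functions $h_b:G\to[0,\infty)$, $b\in\Lambda^+$, with $\int h_b\,d\mu\le c_b$, and null sets $N_F$, indexed by the finite sets $F\subset\Lambda^+$, with the following property. If $t\notin N_F$, then $y(t)\in A(t)$, and for every $\rho>0$ there is $(z,w)\in\operatorname{co}Q(t,y(t);\rho)$ with*

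$$bz\le h_b(t)+\rho\quad(b\in F),\qquad\|w-\xi(t)\|\le\rho.\tag{3}$$

PROOF. The set function $\nu_b(E)=\lim_{\mathcal U}\int_Eb\eta_i\,d\mu$ is finite, nonnegative and finitely additive, and it vanishes on null sets. By [14, §1] and the Radon–Nikodym theorem, $\nu_b=h_b\mu+\sigma_b$, where $h_b\ge0$, $\sigma_b\ge0$, and $\sigma_b$ vanishes off sets of arbitrarily small $\mu$-measure. In particular $\int h_b\,d\mu\le c_b$.

Fix $F$ and $0<\delta<1$. Choose $E$ with $\mu(G\setminus E)<\delta$ and $\sigma_b(E)=0$ for $b\in F$. For these $b$ we have $1_Eb\eta_i\to1_Eh_b$ weakly in $L_1$. Indeed, convergence holds against simple functions, and the norms are bounded on a member of $\mathcal U$.

Put $H_i=\{t:d(y_i(t),y(t))>\delta\}$. Weakly compact subsets of $L_1(G,B)$ are uniformly integrable [7, IV.2]. Hence the indices with $\int_{H_i}(1+\|\xi_i\|)\,d\mu<\delta^2/2$ form a member of $\mathcal U$. Mazur's theorem in $L_1^F\times L_1(G,B)$ gives convex weights $\lambda_i$ on finitely many of these indices such that

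$$R=\sum_{b\in F}1_E\Big|\sum_i\lambda_ib\eta_i-h_b\Big|+\Big\|\sum_i\lambda_i\xi_i-\xi\Big\|+\sum_i\lambda_i1_{H_i}(1+\|\xi_i\|)$$

has integral less than $\delta^2$.

Outside a set of measure at most $2\delta$ we have $t\in E$, $R(t)\le\delta$, $y(t)\in A(t)$, and (2) for the chosen indices. For such $t$, discard the indices with $t\in H_i$, whose total weight is at most $\delta$, and normalize the remaining weights. Since $b\eta_i(t)\ge0$, the resulting point $(z,w)\in\operatorname{co}Q(t,y(t);\delta)$ satisfies

$$bz\le\frac{h_b(t)+\delta}{1-\delta}\quad(b\in F),\qquad\|w-\xi(t)\|\le\frac{\delta\,(1+\|\xi(t)\|)}{1-\delta}.$$

Take $\delta=2^{-k}$, $k\ge1$, and let $N_F$ be the set of points that are exceptional for infinitely many $k$. It is null by the Borel–Cantelli lemma. ∎

For $J\subset\Lambda^+$ define

$$V_J(t)=\{u:(t,y(t),u)\in S,\ f(t,y(t),u)=\xi(t),\ bg(t,y(t),u)\le h_b(t)\text{ for all }b\in J\}.$$

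If $J$ is countable, the graph of $V_J$ belongs to $\alpha\otimes\mathrm{Borel}(U)$ by (H1), since countably many functionals suffice to test the equation $f=\xi$. We use the following facts [4, Theorems III.22, III.23], valid because $\mu$ is complete and $U$ is a Souslin space. A set in $\alpha\otimes\mathrm{Borel}(U)$ has a measurable projection on $G$, and it has a measurable selection over that projection.

LEMMA 2. *If $\kappa<\operatorname{cov}(\mu)$ and* (Q) *holds a.e., then*

$$V_J(t)\ne\emptyset\ \text{ a.e., for each countable }J\subset\Lambda^+.\tag{4}$$

PROOF. Suppose that (Q) holds at $t$ and that $t\notin N_F$ for every finite $F\subset\Delta\cup J$. Choose $(z_{F,\rho},w_{F,\rho})$ as in (3). These points form a net, directed by increasing $F$ and decreasing $\rho$.

By (1) and (3), $bz_{F,\rho}$ is eventually bounded for every $b\in Z^*$. Along a universal subnet, $z_{F,\rho}$ is therefore weakly Cauchy, and so converges weakly to some $z\in\Lambda$. Convex sets have the same closure in the weak and the original topology, so (Q) gives $(z,\xi(t))\in Q(t,y(t))$. Also $bz\le h_b(t)$ for $b\in J$. Hence $V_J(t)\ne\emptyset$.

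It follows that $\{t:V_J(t)=\emptyset\}$ is covered by at most $\max(\kappa,\aleph_0)<\operatorname{cov}(\mu)$ null sets. This set is measurable, and hence it is null. ∎

The union of the sets $N_F$ in this proof need not be null or even measurable, which is why $J$ was kept countable. We now pass to all of $\Lambda^+$ by the exhaustion argument used for essential bounds of families of multifunctions (cf. Valadier [12]).

LEMMA 3. *If* (4) *holds, there is a measurable $u$ such that $(t,y(t),u(t))\in S$ and $f(t,y(t),u(t))=\xi(t)$ a.e., the function $\eta=g(\cdot,y,u)$ is Pettis integrable, and $b\int\eta\,d\mu\le c_b$ for every $b\in\Lambda^+$.*

PROOF. Let $O_1,O_2,\dots$ be a base of $U$. For countable $J$ put

$$e(J)=\sum_k2^{-k}\mu\{t:V_J(t)\cap O_k\ne\emptyset\}.$$

This does not increase when $J$ grows. So it attains its infimum at a countable $J$, namely the union of a minimizing sequence. By (4), $V_J$ has a measurable selection $u$ defined a.e.

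Let $b\in\Lambda^+$. We have $V_{J\cup\{b\}}\subset V_J$ and $e(J\cup\{b\})=e(J)$. Hence, for almost every $t$, the sets $V_{J\cup\{b\}}(t)$ and $V_J(t)$ meet the same $O_k$, and the first is dense in the second. It is also relatively closed, by (H1), so the two coincide. Thus $b\eta\le h_b$ a.e.

By (1), $b\eta$ is now integrable for every $b\in Z^*$. For $E\in\alpha$ consider the linear form $\ell(b)=\int_Eb\eta\,d\mu$ on $Z^*$. Being weakly complete, $\Lambda$ is closed in the space of all linear forms on $Z^*$ with the topology of pointwise convergence. If $\ell\notin\Lambda$, separation would give $b\in\Lambda^+$ with $\ell(b)<0$, which is impossible. So $\eta$ is Pettis integrable, and $b\int\eta\,d\mu\le\int h_b\,d\mu\le c_b$ for $b\in\Lambda^+$. ∎

**5. Proofs of existence.**

PROOF OF THEOREM 1, FIRST ASSERTION. We may take $\varphi=0$. By Zorn's lemma it suffices to show that every nonempty chain $C\subset I(\Omega)$ has a lower bound in $I(\Omega)$. For $i\in C$ choose $(x_i,u_i)\in\Omega$ with cost $i$, and put

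$$y_i=Mx_i,\qquad\xi_i=Lx_i,\qquad\eta_i=g(\cdot,y_i,u_i).$$

Let $\mathcal U$ be an ultrafilter containing all the sets $\{i\in C:i\le j\}$, $j\in C$. Then $c_b=\inf_{i\in C}bi$.

By (H2) and the compactness hypothesis, the closure $K_1$ of the $y_i$ in the metric of convergence in measure is compact. Likewise, by Eberlein's theorem, the weak closure $K_2$ of the $\xi_i$ is weakly compact. So $(y_i,\xi_i)$ has a limit $(y,\xi)$ along $\mathcal U$.

Embed $K_1$ isometrically in a Banach space. Then $K_1\times K_2$ becomes a weakly compact subset of a Banach space. In such a set every point of the closure of a subset is the limit of a sequence from that subset [8, §3]. Hence $(y_{i_k},\xi_{i_k})\to(y,\xi)$ for some sequence $i_k$. A subsequence of $x_{i_k}$ converges to some $x$, and (H2) gives $x\in X_0$, $Mx=y$, $Lx=\xi$.

Lemmas 2 and 3 give an admissible pair $(x,u)$ with $bI[x,u]\le bi$ for all $b\in\Lambda^+$ and $i\in C$. As $\Lambda$ is closed, $I[x,u]$ is a lower bound of $C$. As $\Omega$ is closed, it contains a pair $(x,\bar u)$ with $I[x,\bar u]\le I[x,u]$. ∎

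The inequality $\kappa<\operatorname{cov}(\mu)$ was used only to obtain (4).

PROOF OF THEOREM 2(i). In $\mathbb R^\Gamma$, Pettis integration is coordinatewise integration. Identify an absolutely continuous $x$ with $(x(0),x')\in\mathbb R^n\times L_1([0,1],\mathbb R^n)$. Let $X=X_0$ be the weak closure of the set of trajectories of pairs in $\Omega$ with $I_{\gamma_0}\le I_{\gamma_0}[x_0,u_0]$, with the weak topology. By (c) and the Dunford–Pettis theorem, $X$ is compact and sequentially compact. Its elements satisfy the boundary conditions.

With $Mx=x$ and $Lx=x'$, conditions (H1) and (H2) hold. The pairs of $\Omega$ with $x\in X$ are all the admissible pairs in the sense of §2, so they form a closed class. Theorem 1 gives an optimum of this class with cost at most $I[x_0,u_0]$. Any pair of $\Omega$ that improved on it would belong to the class, so it is optimal in $\Omega$. ∎

PROOF OF THEOREM 3, FIRST ASSERTION. Take a nonempty chain of costs, keep only the members below a fixed one, and choose pairs $(x_i,\eta_i)$ and $\mathcal U$ as above. By (c) the $x_i'$ are uniformly integrable. Hence, along $\mathcal U$, $x_i\to x$ uniformly and $x_i'\to x'$ weakly, where $x$ satisfies the boundary conditions. Subtract $\varphi$ and apply Lemma 1, identifying $\Gamma$ with the set of coordinate functionals.

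Since $\kappa<\operatorname{add}(\mathcal N)$, the union of the $N_F$ over finite $F\subset\Gamma$ is null. For $t$ outside it, take the points (3) and raise $z_\gamma$ to $h_\gamma(t)+\rho$ for $\gamma\in F$. They remain in $\operatorname{co}Q(t,x(t);\rho)$, and they form a net converging to $(h(t),x'(t))$, where $h=(h_\gamma)$. By (a) the pair $(x,h)$ is admissible. Its cost is a lower bound of the chain, and Zorn's lemma applies. ∎

PROOF OF THEOREM 4. By the proofs of Theorems 1 and 2(i), it suffices to verify (4). After subtraction of $\varphi$, conditions (c)–(e) persist for each fixed $t$, with constants depending on $t$. By lowering $z$, we may take each point in (3) to be a convex combination of values of $(g,f)$.

Under (e), repeat the proof of Lemma 2 with $\Gamma_0$ in place of $\Delta$. Condition (e) replaces (1) in showing that every coordinate of $z_{F,\rho}$ is eventually bounded.

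Under (d), let $F\subset\Lambda^+$ be finite and contain the coordinate $\gamma_0$. Fix $t\notin N_F$ at which (Q) holds. Take $\rho=1/k$ in (3) and apply Carathéodory's theorem in $\mathbb R^F\times\mathbb R^n$. We may then assume that the $k$th combination is

$$\sum_{r=0}^{|F|+n}\lambda_{kr}\,(g,f)(t,y_{kr},u_{kr}),\qquad y_{kr}\to y(t).$$

Pass to a subsequence with $\lambda_{kr}\to\lambda_r$. The products $\lambda_{kr}g_{\gamma_0}(t,y_{kr},u_{kr})$ are bounded. If $\lambda_r>0$, then by (d) we may assume $u_{kr}\to u_r\in U(t)$. If $\lambda_r=0$, then $\lambda_{kr}f(t,y_{kr},u_{kr})\to0$ by (c). Since $g\ge0$, the point

$$(z,w)=\sum_{\lambda_r>0}\lambda_r\,(g,f)(t,y(t),u_r)$$

has $w=\xi(t)$ and $bz\le h_b(t)$ for $b\in F$. It lies in the convex set $Q(t,y(t))$, so $V_F(t)\ne\emptyset$. By (d) and continuity, $V_F(t)$ is compact. Exhausting $J\cup\{\gamma_0\}$ by an increasing sequence of such $F$ gives (4). ∎

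**6. The examples.** With merely measurable data the construction is short.

PROOF OF THEOREM 1, SECOND ASSERTION. Write a set $E$ of positive measure as a union of $\kappa=\operatorname{cov}(\mu)$ null sets $N_\gamma$. Let $Y$ be a point, $B=\mathbb R$, and $X=X_0=U=[0,1]$. Let $Lx$ be the constant function $x$, and let $f=u$. Take $U(t)=(0,1]$ on $E$ and $U(t)=[0,1]$ elsewhere. Put $g_\gamma=u+1/u$ on $N_\gamma$ and $g_\gamma=u$ elsewhere.

Each $Q(t)$ is convex. It is also closed, because for $t\in E$ some coordinate of $g$ tends to infinity as $u\to0$. Thus all hypotheses other than $\kappa<\operatorname{cov}(\mu)$ hold for the class of all admissible pairs. These pairs are given by $u=x\in(0,1]$ a.e., and $I_\gamma=x\mu(G)$ for all $\gamma$. None is optimal. ∎

Continuous integrands cannot be altered on null sets. The next lemma provides a substitute.

LEMMA 4. *For every null set $N\subset[0,1]$ there is a positive real analytic function $g_N(t,s)$ on $\mathbb R\times(0,\infty)$, convex in $s$, such that*

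$$\int_0^1g_N(t,s)\,dt=1+s^2\quad(s>0),\qquad\lim_{s\downarrow0}g_N(t,s)=\infty\quad(t\in N).$$

PROOF. Choose open intervals $T_k$ with $\sum|T_k|<\infty$ such that each point of $N$ lies in infinitely many of them. Choose $p_k\ge1$ with $p_k\to\infty$ and $\sum p_k^2|T_k|<\infty$. Choose smooth $\beta_k\ge0$ with $\beta_k=1$ on $T_k$ and $\int\beta_k\le2|T_k|$. Put

$$\psi(t,s)=c\sum_k\beta_k(t)\,(1-p_ks)_+^3.$$

The sum is locally finite for $s>0$. So $\psi$ is $C^2$, nonnegative and convex in $s$, and it tends to infinity as $s\downarrow0$ when $t\in N$. For small $c>0$, both $\int_0^1\psi\,dt$ and $\int_0^1\psi_{ss}\,dt$ are at most $1/4$ for all $s$.

By Whitney's theorem [13, Lemma 6], a $C^2$ function on an open set can be approximated by real analytic functions, uniformly together with its derivatives of order at most two. Take an analytic $\chi$ with $|\chi-\psi|\le1/4$ and $|\chi_{ss}-\psi_{ss}|\le1/4$, and put

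$$g_N(t,s)=1+s^2+\chi(t,s)-\int_0^1\chi(\tau,s)\,d\tau.$$

This function is analytic and has the required integral and limit. Moreover $g_N\ge1-\frac14-\frac12>0$ and $(g_N)_{ss}\ge2-\frac14-\frac12>0$. ∎

Given null sets $N_\gamma\subset[0,1]$, $\gamma\in\Gamma$, with union $W$, consider the problem with $A(t)=\mathbb R^2$ and

$$x_1'=u_1,\quad x_2'=u_2,\qquad x(0)=0,\quad x_2(1)=x_1(1)^2,\tag{5}$$

$$U(t)=\{u\in\mathbb R^3:u_1\ge0,\ u_1u_3\ge1,\ u_1^2\le u_2\le1\},\qquad g_\gamma=g_{N_\gamma}(t,u_1).$$

The control set is closed and convex. Condition (b) holds with $\varphi_\gamma=0$, and (c) holds with $\Phi(\zeta)=\zeta^2-2$, since $|f|^2\le2$. The sets

$$Q(t)=\{(z,w):w_1>0,\ w_1^2\le w_2\le1,\ z_\gamma\ge g_{N_\gamma}(t,w_1)\text{ for all }\gamma\}$$

are convex and independent of $x$. So (Q) holds at $t$ exactly when $Q(t)$ is closed.

By continuity, a point of $\operatorname{cl}Q(t)$ with $w_1>0$ belongs to $Q(t)$. If $t\in N_\gamma$, no point of $\operatorname{cl}Q(t)$ has $w_1=0$, because $z_\gamma$ would tend to infinity along an approximating net. Hence

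$$Q(t)\text{ is closed for every }t\in W.\tag{6}$$

Also, if $x$ satisfies the boundary conditions in (5) and $x_2'\ge(x_1')^2$ a.e., then

$$\int_0^1(x_1')^2\,dt\le x_2(1)=\Big(\int_0^1x_1'\,dt\Big)^2,\tag{7}$$

and so $x_1'$ is a.e. equal to a constant $s$.

PROOF OF THEOREM 2(ii). Choose the $N_\gamma$ with $W=[0,1]$. By (6), property (Q) holds at every $t$. By (7), each admissible pair has $u_1=s\in(0,1]$ a.e., and then $I_\gamma=1+s^2$ for all $\gamma$. Every such $s$ occurs, with $u=(s,s^2,1/s)$. Replacing $s$ by $s/2$ strictly improves every criterion. ∎

PROOF OF THEOREM 3, SECOND ASSERTION. Choose the $N_\gamma$ so that $W$ is not null. Use the field $\operatorname{cl}Q(t)$ with the boundary conditions in (5). It satisfies (a)–(c). It is lower semicontinuous, because the values of the continuous functions $t\mapsto(g(t,u)+\lambda,f(u))$, for fixed $u$ and $\lambda\in\Lambda$, are dense in it.

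By (7), an admissible pair $(x,\eta)$ has $x_1'=s\in[0,1]$ a.e. Since $W$ is not null, the relations $x_1'(t)=s$ and $(\eta(t),x'(t))\in\operatorname{cl}Q(t)$ both hold at some $t\in W$. By (6), $s>0$. Therefore $(\eta(t),x'(t))\in Q(t)$ a.e., and $\int_0^1\eta_\gamma\,dt\ge1+s^2$ for all $\gamma$. The constant control with parameter $s/2$ gives an admissible pair that is strictly better. ∎

For a continuum of criteria the example can be made explicit and analytic in the index as well. In problem (5) take $\Gamma=[0,1]$ and, with $s=u_1$,

$$g_\gamma(t,s)=1+2s+\max_{p>0}\big[\log p-sp-p^4\sin^2\pi(t-\gamma)\big].$$

This is convex in $s$, and the choice $p=1$ shows that it is positive. The maximizer is the unique positive root of $sp+4p^4\sin^2\pi(t-\gamma)=1$. It is a simple root, so $g_\gamma(t,s)$ is jointly analytic in $(\gamma,t,s)$.

Since $g_t(t,s)=2s-\log s\to\infty$ as $s\downarrow0$, every $Q(t)$ is closed, and (a)–(c) hold as before. Finally $\partial_sg_\gamma=2-p$, and $p\le|2\sin\pi(t-\gamma)|^{-1/2}$, whose integral over $[0,1]$ is at most $\sqrt2$. Thus $dI_\gamma/ds\ge2-\sqrt2>0$ on $(0,1]$ for all $\gamma$, and there is no Pareto optimum.
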